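# Decentralized Meeting Is Highly Undecidable, but Its Value Is Computable

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic PHyperLTL specifies joint objectives for agents that run independent copies of a Markov decision process (MDP) and observe only their own histories. Pontiggia et al. proved that its model checking problem is undecidable, using an until formula that forces two agents to play the same actions. We show that the problem is $\Sigma^1_1$-complete. Hardness already holds for the fixed *meeting* formula, which asks two agents to occupy target states at the same time with probability one. We then determine which temporal operators permit approximate planning. Suppose that each agent has its own policy, negation occurs only on atoms, and the temporal operators come from a set $O\subseteq\{\bigcirc,\Diamond,\Box,\mathsf U\}$. Then the optimal satisfaction probability is computable to arbitrary precision if and only if $O\subseteq\{\bigcirc,\Diamond\}$ or $O\subseteq\{\bigcirc,\Box\}$. The algorithms work for any number of agents and need neither discounting nor ergodicity. In particular, almost-sure reachability in transition-independent, locally fully observable decentralized MDPs is highly undecidable, although the optimal reachability probability is computable.

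## 1 Introduction

**Decentralized planning under uncertainty.** In a decentralized MDP (Dec-MDP), several agents pursue a common objective using local information. A basic case is *transition independence*: every agent controls and observes its own MDP, and only the objective couples the agents [3, 9]. With a finite horizon, planning is a finite search. With discounting, truncating the horizon gives an approximation. For undiscounted objectives, it is not evident how long a good plan must be.

**Probabilistic hyperproperties.** Pontiggia, Macák, Andriushchenko, Chiari and Češka [15] introduced PHyperLTL to express such objectives. Their Theorem 3.1 shows that model checking is undecidable with two agents and one probability constraint. In the proof, one agent simulates a probabilistic automaton, and an until formula rejects every run on which the agents' actions differ. This argument does not determine the degree of undecidability. It also does not apply to their simplest specification, the meeting formula $\Diamond(T_1\land T_2)$, which no finite prefix can violate.

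**Motivating example.** Agent 1 may wait as long as it likes, then spends one step in a target state, and then enters a sink. Agent 2 moves to an absorbing target state with probability $1/2$ in each step. If agent 1 visits its target at time $n$, the agents meet with probability $1-2^{-n}$. The optimal value is 1, but no policies attain it. Attaining probability one, having value one, and finding a nearly optimal plan are therefore different tasks. We show that their computational difficulty differs too.

**Contributions.** We strengthen the undecidability theorem of [15] and find the operator fragments in which approximation is possible.

1. For two agents, almost-sure meeting is $\Sigma^1_1$-complete, and so is model checking of the full logic. Meeting with probability above $1/2$ is $\Sigma^0_1$-complete, and having meeting value one is $\Pi^0_1$-complete (Theorem 3.1). The target proposition may label several states.
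2. For agents with separate policies, we classify all sets of operators among $\bigcirc,\Diamond,\Box,\mathsf U$, with negation on atoms only, by whether the optimal value can be approximated (Theorem 4.1). The main step is a computable horizon bound for formulae built from $\bigcirc$ and $\Diamond$.
3. We transfer the hardness and approximation results to transition-independent Dec-MDPs (Corollary 5.1).

### Related work

**Decentralized planning.** Transition-independent models were studied by Becker et al. [3] and by Goldman and Zilberstein [9]. Jonáš et al. [12] consider independent agents that minimise the time until one of them reaches its own target. That objective does not require simultaneous visits.

The closest hardness result is due to Hermanns, Krčál and Vester [11]: almost-sure reachability is undecidable in two-agent partially observable Dec-MDPs. Their environment gives the agents equal or consecutive indices and compares the answers, an idea that goes back to distributed synthesis [14]. We reuse this idea with Harel's recurring tilings [10]. In our setting the indices are independent, and no shared state remembers a comparison.

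For partially observable MDPs, reachability values cannot be approximated even with one agent [6, 13]. Chatterjee, Saona and Ziliotto [5] show that finite memory is nearly optimal in that model for long-run averages. Our Lemma 4.5 is a statement of the same kind for several independent agents and a class of safety objectives.

**Verification of hyperproperties.** Model checking is undecidable for HyperPCTL [1] and PHL [7]. Gerlach et al. [8] obtain tractable fragments that compare probabilities of events of individual executions. Our objectives relate executions step by step. The negative half of Theorem 4.1 is a direct combination of the reduction in [15] with the gap theorem of [6]; the new part of that theorem is its positive half.

## 2 Background

**Definition 2.1 (MDP).** An MDP $M=(S,\mathit{Act},\mathcal P,L)$ has finite sets of states and actions, rational transition probabilities $\mathcal P(s,a,s')$, and a labelling $L\colon S\to2^{AP}$. A *policy* maps finite paths to actions. It has *finite memory* if a finite transducer computes it.

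Given initial states $s_1,\dots,s_m$, a *profile* $\sigma=(\sigma_1,\dots,\sigma_m)$ of policies induces $m$ independent runs. We write $\Pr^\sigma$ for their joint law. The *joint trace* is the resulting word over $S^m$. Agents with different MDPs are modelled by a disjoint union.

A policy that uses private randomness is a mixture of deterministic policies. By averaging, independent randomisation does not change the supremum of the probability of an event. Nor does it change whether that probability can equal one or exceed a threshold. We therefore use private randomness freely in proofs.

An *end component* is a nonempty set of state–action pairs that is closed under successors and has a strongly connected graph. Maximal end components (MECs) have disjoint state sets and are computable [2]. A state–action pair is *internal* if it belongs to a MEC, and an *exit* otherwise.

### 2.1 Temporal logic

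We use LTL with next ($\bigcirc$), eventually ($\Diamond$), always ($\Box$) and until ($\mathsf U$). The atom $a_i$ says that the current state of agent $i$ has label $a$. The fragment $\mathrm{LTL}^+(O)$ consists of the formulae built from atoms and negated atoms using $\land$, $\lor$ and the operators in $O$.

### 2.2 Undecidable problems

The classes $\Sigma^0_1$ and $\Pi^0_1$ consist of the recursively enumerable sets and their complements. The class $\Sigma^1_1$ consists of the sets definable by existential quantifiers over functions followed by an arithmetical condition. We use two published results.

**Tilings [4, 10].** Let $D$ be a finite set of tiles with relations $\mathit{Hor},\mathit{Ver}\subseteq D^2$. A tiling is a map $f\colon\{1,2,\dots\}^2\to D$ such that $(f(i,j),f(i+1,j))\in\mathit{Hor}$ and $(f(i,j),f(i,j+1))\in\mathit{Ver}$ for all $i,j$. Existence of a tiling is $\Pi^0_1$-complete. Given also $\tau_*\in D$, existence of a *recurring* tiling, one with $f(1,j)=\tau_*$ for infinitely many $j$, is $\Sigma^1_1$-complete.

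**Gap theorem [6, 13].** Fix a rational $\varepsilon\in(0,1/2)$. From a Turing machine one can compute a probabilistic finite automaton $\mathcal F$, with acceptance probabilities $\mathcal F(w)$, such that $\sup_w\mathcal F(w)>1-\varepsilon$ if the machine halts on empty input and $\sup_w\mathcal F(w)\le\varepsilon$ otherwise. We may assume the alphabet is $\{0,1\}$, by using a block code and rejecting invalid encodings.

## 3 PHyperLTL

### 3.1 Syntax and semantics

A PHyperLTL formula [15] starts with existential policy quantifiers. It then quantifies the initial state of each agent over a finite set and binds the agent to a policy. Its body is a Boolean combination of constraints $\mathbb P(\varphi)\bowtie c$, where $\varphi$ is an LTL formula on the joint trace and $c$ is rational.

In the fragment $\mathrm{PHyperLTL}_{\mathrm{DEC}}$, each agent has its own policy and one initial state, and there is one constraint:

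$$\exists(\hat\sigma_1\dots\hat\sigma_m).\ \forall\hat s_1\in\{s_1\}(\hat\sigma_1)\dots\forall\hat s_m\in\{s_m\}(\hat\sigma_m).\ \mathbb P(\varphi)\bowtie c .$$

This formula holds if $\Pr^\sigma(\varphi)\bowtie c$ for some profile $\sigma$. The objective $\mathbb P_{\max}(\varphi)$ has the value

$$\operatorname{val}(\varphi)=\sup_\sigma\Pr\nolimits^\sigma(\varphi).$$

### 3.2 Undecidability

**Theorem 3.1.** *Let $\mathit{meet}=\Diamond(T_1\land T_2)$. The input consists of an MDP and two initial states.*

1. *Deciding whether $\Pr^\sigma(\mathit{meet})=1$ for some $\sigma$ is $\Sigma^1_1$-complete. Model checking of full PHyperLTL, with the formula as part of the input, is also $\Sigma^1_1$-complete.*
2. *Deciding whether $\Pr^\sigma(\mathit{meet})>1/2$ for some $\sigma$ is $\Sigma^0_1$-complete. The same holds for $\neg\mathit{meet}$.*
3. *Deciding whether $\operatorname{val}(\mathit{meet})=1$ is $\Pi^0_1$-complete.*

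For the first claim, each agent draws a grid point using two random timers and then names a tile. The agents meet automatically if their points are far apart. For nearby points, they meet only if their tiles are compatible. In a second mode, agent 1 draws a number and must itself choose a larger row whose first cell carries $\tau_*$. Almost-sure meeting then forces a recurring tiling. Appendix A contains the full proof.

Consequently, some instances admit almost-sure meeting, but not with computable policies. Otherwise the problem would be arithmetical.

## 4 Planning by Approximation

**Theorem 4.1.** *Let $O\subseteq\{\bigcirc,\Diamond,\Box,\mathsf U\}$.*

1. *Suppose $O\subseteq\{\bigcirc,\Diamond\}$ or $O\subseteq\{\bigcirc,\Box\}$. There is an algorithm that takes an MDP, initial states for any number of agents, a formula $\varphi\in\mathrm{LTL}^+(O)$ and a rational $\varepsilon>0$. It returns a deterministic finite-memory profile $\sigma$, together with $\Pr^\sigma(\varphi)$, such that $\Pr^\sigma(\varphi)\ge\operatorname{val}(\varphi)-\varepsilon$.*
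2. *For every other $O$, there is a fixed two-agent formula $\varphi\in\mathrm{LTL}^+(O)$ such that, for each rational $\varepsilon\in(0,1/2)$, no algorithm distinguishes $\operatorname{val}(\varphi)>1-\varepsilon$ from $\operatorname{val}(\varphi)\le\varepsilon$.*

A finite-memory profile induces a finite Markov chain, so its satisfaction probability can be computed exactly. The task in part 1 is to find the profile.

### 4.1 Objectives as subsequences

For a finite set $W$ of words over $S^m$, let ${\uparrow}W$ be the event that the joint trace contains a word of $W$ as a subsequence, not necessarily a contiguous one.

**Lemma 4.2.** *After a computable extension of each agent's state by finite information about its own history, every formula of $\mathrm{LTL}^+(\bigcirc,\Diamond)$ is equivalent to ${\uparrow}W$ for a computable finite set $W$.*

*Proof.* The operator $\bigcirc$ commutes with $\land$, $\lor$ and $\Diamond$. Push it to the literals, and let $\ell$ be its maximal depth. Let each agent store its last $\ell+1$ states and the time, capped at $\ell+1$. A shifted literal at time $t$ is then a property of the extended state at time $t+\ell$. The formula becomes $\Diamond\psi$, where $\psi=(\mathit{time}=\ell)\land\varphi'$ and $\varphi'$ uses only state predicates, $\land$, $\lor$ and $\Diamond$.

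Suppose that a formula of the latter kind, with $r$ occurrences of $\Diamond$, holds at position $t$. Then there is a set $J\ni t$ of at most $r+1$ positions with the following property: for every increasing, letter-preserving map $\iota$ from $J$ into another trace, the formula holds at $\iota(t)$. This follows by induction. Take $\{t\}$ for a predicate, the union for a conjunction, and the set of a true disjunct for a disjunction. For $\Diamond\chi$, add $t$ to the set for $\chi$ at a witnessing position.

Let $k$ be one more than the number of occurrences of $\Diamond$ in $\psi$. Take for $W$ the words $u$ of length at most $k$ such that every trace containing $u$ satisfies $\Diamond\psi$. Membership in $W$ is an LTL validity question, and hence decidable. ∎

The formulae of $\mathrm{LTL}^+(\bigcirc,\Box)$ are, up to equivalence, the negations of those in the lemma. It remains to maximise and to minimise $\Pr^\sigma({\uparrow}W)$. From now on, $k$ bounds the length of the words in $W$, and $0<\varepsilon<1$.

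### 4.2 Games with few active moves

We first prove a horizon bound in an abstract setting where agents can wait.

In a *waiting game*, each of $m$ agents has finitely many positions, one of them initial. Each position offers finitely many moves. A move has a distribution over finitely many outcomes, and the outcome determines the next position. The agents play independently in rounds $0,1,\dots$, and each observes only its own moves and outcomes.

Every move is either *idle* or *active*. An idle move leaves the position unchanged, although its outcome may be random. Every position that can occur after round 0 has an idle move.

A strategy maps local histories to distributions over moves. A strategy with private memory can be put in this form without changing the law of its play, by conditioning on the observed history. A profile is *$E$-bounded* if each agent almost surely makes at most $E$ active moves.

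The *reduced play* is the sequence of joint moves and outcomes after deleting all rounds in which every agent is idle. Round numbers are not retained. The payoff is any function $F$ of the reduced play with values in $[0,1]$, and $F(\sigma)$ denotes its expectation. Idle outcomes can affect the payoff when another agent is active.

**Lemma 4.3.** *Let $g\ge2$ bound the number of move–outcome pairs of each agent. There is a number $H$, computable from $m,g,E,\varepsilon$, with the following property. For every $E$-bounded profile $\sigma$, some $E$-bounded profile $\sigma'$ is idle from round $H$ on and satisfies $F(\sigma')\ge F(\sigma)-\varepsilon$.*

*Proof.* Put $\delta=\varepsilon/(2mE+1)$. Let $a_\sigma(n)$ be the expected total number of active moves before round $n$.

**Claim.** *Let $n\ge1$ and $n'=n+mg^{n+E}+1$. Suppose that, with probability greater than $\delta$, some agent is active in a round $\ge n$. Then some $E$-bounded profile $\sigma'$ satisfies*

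$$F(\sigma')\ge F(\sigma)-2\delta^2,\qquad a_{\sigma'}(n')\ge a_\sigma(n)+\delta .$$

The claim implies the lemma. Start with $n=1$ and apply it repeatedly. The expected number of active moves never exceeds $mE$, so there are at most $mE/\delta$ applications. When the hypothesis fails, make all agents idle from the current $n$ on, which loses at most $\delta$. The total loss is at most $2mE\delta+\delta=\varepsilon$. Take for $H$ the result of $\lfloor mE/\delta\rfloor$ iterations of $n\mapsto n'$, starting from 1.

To prove the claim, let $t\ge n$ be least such that

$$\sum_i\Pr(\text{agent }i\text{ is active in some round of }[n,t])>\delta. \tag{1}$$

Put $I=[n,t)$, and let $\pi_i$ be the probability that agent $i$ is active in $I$. Then $\sum_i\pi_i\le\delta$. Write the law of agent $i$'s play as $\mu_i^0+\mu_i^1$, where $\mu_i^1$ is its restriction to activity in $I$. Extend $F$ multilinearly to finite measures on plays. The subscript $-i$ refers to all agents other than $i$. The probability that two agents are active in $I$ is at most $\delta^2$, so

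$$F(\sigma)\le F(\mu^0)+\sum_iF(\mu_i^1,\mu^0_{-i})+\delta^2. \tag{2}$$

We change the strategies from round $n$ on. For a history $h$ of $n$ rounds that has positive probability, let $\pi_i(h)$ be the conditional probability that agent $i$ is active in $I$. After $h$, the agent enters an *active mode* with probability $\pi_i(h)$ and a *quiet mode* otherwise. Let $\nu_i^1$ and $\nu_i^0$ be the corresponding parts of the new law.

*Quiet mode.* The agent follows $\sigma_i$, unless $\sigma_i$ prescribes an active move in $I$. In that case the agent idles for the rest of $I$. It then privately draws a history of $t$ rounds from the law of $\sigma_i$, conditioned on $h$ and on inactivity in $I$, and continues as $\sigma_i$ would after that history. This is legal because the position has not changed.

After erasing the rounds in $I$, the measures $\nu_i^0$ and $\mu_i^0$ coincide. Hence

$$F(\nu^0)=F(\mu^0). \tag{3}$$

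On plays extending $h$, we also have $\nu_i^0\ge(1-\pi_i(h))\mu_i^0$. Thus $\nu_i^0$ dominates a measure obtained from $\mu_i^0$ by removing mass at most $\pi_i$. Since $\mu_i^1$ has mass $\pi_i$,

$$F(\mu_i^1,\nu^0_{-i})\ge F(\mu_i^1,\mu^0_{-i})-\pi_i\delta. \tag{4}$$

*Active mode.* A *tape* specifies a move for every extension of $h$ whose length lies in $I$. If that move is idle, the tape also specifies an outcome. A random tape has independent entries, drawn according to $\sigma_i$ and the outcome distributions.

An agent using a tape maintains a *nominal history*. It takes its moves and idle outcomes from the tape, ignoring the real outcomes of idle moves. For active moves it uses the real outcomes. After $I$, it follows $\sigma_i$ on the nominal history. The real and nominal positions always agree.

Whether the agent is active in $I$ depends only on $h$ and the tape. Suppose first that the active mode uses a random tape conditioned on activity. The nominal play in this mode then has measure $\mu_i^1$. It differs from the real play only in the agent's idle outcomes in $I$. If all other agents are quiet, those rounds are deleted from the reduced play. So the payoff against $\nu^0_{-i}$ is $F(\mu_i^1,\nu^0_{-i})$.

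Now fix, for each $h$ with $\pi_i(h)>0$, a tape in the support of this conditional distribution that is best against $\nu^0_{-i}$. This defines the active mode, and

$$F(\nu_i^1,\nu^0_{-i})\ge F(\mu_i^1,\nu^0_{-i}). \tag{5}$$

Both modes are $E$-bounded. Since $F\ge0$, the new payoff is at least $F(\nu^0)+\sum_iF(\nu_i^1,\nu^0_{-i})$. By (2)–(5), this is at least $F(\sigma)-2\delta^2$. Each probability in (1) is unchanged: the active mode has mass $\pi_i$ and is surely active in $I$, and the quiet mode agrees with $\mu_i^0$ outside $I$.

*Deleting rounds.* For a fixed history and tape, the next active round in $I$ is determined by the outcomes of the earlier active moves. So at most $1+g+\dots+g^{E-1}\le g^E$ rounds of $I$ can be active. Each agent has at most $g^n$ histories. Therefore all agents are surely idle in all but at most $mg^{n+E}$ rounds of $I$.

Delete the surely idle rounds of $I$, and let every agent simulate them privately. The law of the reduced play is unchanged, and the old round $t$ now precedes round $n'$. Behaviour before round $n$ is also unchanged, so (1) gives $a_{\sigma'}(n')\ge a_\sigma(n)+\delta$. ∎

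### 4.3 A horizon bound for eventualities

**Lemma 4.4.** *From $M,m,k,\varepsilon$ one can compute $N$ such that, under some deterministic profile, the first $N$ joint states contain a word of $W$ as a subsequence with probability at least $\operatorname{val}({\uparrow}W)-4\varepsilon$.*

*Proof.* We translate the problem into a waiting game and back. Let $p$ be the least positive transition probability.

*Exits are few.* Put $K=|S|p^{-|S|}$. Under any policy, the expected number of exits is at most $K$, even if the agent may jump freely within its current MEC.

To see this, collapse each MEC to one node and keep only the exits. This standard quotient [2] has no end component, since one would unfold to an end component of $M$ containing an exit. Its nodes can therefore be ordered so that every action has a successor earlier than its source. Indeed, if the greedy construction of this order got stuck, each remaining node would have an action staying among the remaining nodes, and these would contain an end component. So after any history, with probability at least $p^{|S|}$ fewer than $|S|$ further exits occur. Summing a geometric series gives the bound.

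*Classes.* The graph of a MEC splits into cyclic classes. An internal step leads from a class $c$ to the next class $c^{+1}$. Let $d$ be a common multiple of the periods of all MECs. Compute a positive multiple $b$ of $d$ such that any two states of the same class are joined by an internal path of length exactly $b$. For a tuple $\mathbf c$ of classes, put

$$\mathrm{Orb}(\mathbf c)=\bigcup_{0\le t<d}c_1^{+t}\times\dots\times c_m^{+t}.$$

Agents that start in $\mathbf c$ and use internal actions stay in $\mathrm{Orb}(\mathbf c)$. Say that they *explore* if each chooses internal actions uniformly at random. Exploration is an irreducible Markov chain on $\mathrm{Orb}(\mathbf c)$: to reach a given joint state, first move to its tuple of classes, and then use paths of length $b$.

*Parameters.* Put $\eta=\varepsilon/((m+1)(1+mK))$. By irreducibility, we can find a multiple $e$ of $d$ with the following property. From every joint state in any tuple $\mathbf c$, the first $e$ states of an exploration contain all words over $\mathrm{Orb}(\mathbf c)$ of length at most $k$ as subsequences, with probability at least $1-\eta$. Choose $j$ with $(1-p^b)^j\le\eta$, and put

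$$B=e+jb,\qquad J=\lceil mK/\varepsilon\rceil,\qquad R=JB,\qquad E=\lceil m(1+Kp^{-R})/\varepsilon\rceil .$$

*The games.* For each offset $o\in\{B,2B,\dots,JB\}$, define a waiting game $\Gamma_o$. Its positions are *start*, *dead* and the classes.

- At *start*, a move of agent $i$ is a deterministic policy for $o$ steps from $s_i$.
- At a class $c$, a move consists of a state $s\in c$ and a deterministic policy for $R$ steps from $s$. The policy must use internal actions in the first $B$ steps, called the *buffer*.
- At *dead*, there is one move, which stays there.

In the first two cases, the outcome is the resulting path. The next position is the class of its last state, or *dead* if that state lies in no MEC. The idle moves are the move at *dead* and the moves at classes that take an exit with probability zero. They preserve the position because $d$ divides $R$.

The payoff is 0 if some agent reaches *dead*. Otherwise, call a round *eventful* if it is round 0 or some outcome in it contains an exit. The *body* of round 0 consists of its joint states at steps $0,\dots,o-1$. The body of a later round consists of those at steps $B,\dots,R-1$.

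Form a *summary* by going through the eventful rounds in order. For each, write its body, followed by $k$ copies of a fixed list of the elements of $\mathrm{Orb}(\mathbf c)$, where $\mathbf c$ is the tuple of positions after that round. The payoff is 1 if the summary contains a word of $W$ as a subsequence, and 0 otherwise. Every eventful round has an active move, so the payoff depends only on the reduced play.

Let $H$ be given by Lemma 4.3, with one bound $g$ for all offsets, and put $N=(H+1)R$.

*From the MDP to a game.* Let $\sigma$ be a deterministic profile in $M$. For offset $o$, the buffers occupy the time intervals $[o+rR,\,o+rR+B)$ with $r\ge0$. Different offsets give disjoint sets of times. Hence, for some $o$, the probability that any agent takes an exit in a buffer is at most $mK/J\le\varepsilon$.

In $\Gamma_o$, let agent $i$ follow $\sigma_i$, starting each move in the state where the previous one ended. If $\sigma_i$ prescribes an exit in a buffer, the agent uses only internal actions from then on, or remains dead if it is dead. Note that a dead agent would have taken an exit in the first step of the next buffer.

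Each active move after round 0 produces an exit with probability at least $p^R$. So the expected number of active moves of an agent is at most $1+Kp^{-R}$. Let each agent idle after its $E$-th active move. By Markov's inequality, this changes the play with probability at most $\varepsilon$.

Outside these two exceptional events, the outcomes are consecutive pieces of the original runs. The joint trace then consists of the eventful bodies, each followed by letters from the corresponding $\mathrm{Orb}(\mathbf c)$. Every subsequence of length at most $k$ therefore occurs in the summary. The expected payoff is at least $\Pr^\sigma({\uparrow}W)-2\varepsilon$. Lemma 4.3 gives a profile $\rho$ in $\Gamma_o$ that is idle from round $H$ on and has payoff at least $\Pr^\sigma({\uparrow}W)-3\varepsilon$.

*From the game to the MDP.* A real agent cannot choose its state within a class. It instead simulates a *virtual play* of $\rho_i$ and couples its real run to that play. It executes round 0 directly. At the start of a later round, suppose its real state lies in its virtual position $c$. It draws its virtual move and proceeds as follows.

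1. It explores for $e$ steps, while privately drawing the first $e$ virtual steps.
2. It makes up to $j$ attempts to join the virtual path. In each attempt, it privately draws the next $b$ virtual steps. Their endpoint and the current real state both lie in $c$. It tries to follow an internal path of length $b$ to that endpoint, and uses arbitrary internal actions after a deviation. An attempt succeeds with probability at least $p^b$.
3. After a success, it executes the rest of the move in $M$ and uses the real transitions as the virtual ones. If all attempts fail, it uses internal actions until the round ends and completes the virtual path privately.

The real state again lies in the virtual position, unless that position is *dead* or all attempts failed in a round whose virtual path contains an exit. In these cases the agent acts arbitrarily from then on and continues the simulation privately.

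Every virtual transition has the law prescribed by $\mathcal P$, given all earlier draws, whether it is drawn privately or by a real step. Virtual moves depend only on the virtual history. We may therefore generate the same joint law in two stages. First draw the complete virtual plays according to $\rho$. Then draw the real runs, copying the virtual transitions in round 0 and after successes, and using fresh randomness elsewhere.

Condition on virtual plays with payoff 1 and $n$ eventful rounds. Call it a *failure* if some agent fails all its attempts in an eventful round. It is also a failure if the exploration following an eventful round misses some word of length at most $k$ over its orbit. A union bound over the first failure gives conditional probability at most $(m+1)\eta n$.

Without a failure, the real trace contains each eventful body followed by a successful exploration, all before time $N$. It then contains every subsequence of the summary of length at most $k$, and hence a word of $W$. The bound on exits gives $\mathbb E[n]\le1+mK$, so failures cost at most $\varepsilon$.

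Thus a word of $W$ occurs before time $N$ with probability at least $\Pr^\sigma({\uparrow}W)-4\varepsilon$. Fixing the private randomness gives a deterministic profile that is at least as good. Finally, $N$ does not depend on $\sigma$, and there are finitely many deterministic profiles of horizon $N$. The best of them proves the lemma. ∎

Applying the lemma with $\varepsilon/4$ and searching the profiles of horizon $N$ proves Theorem 4.1(1) for $\{\bigcirc,\Diamond\}$.

### 4.4 Finite memory for invariants

Let $\mathit{Safe}$ be the complement of ${\uparrow}W$.

**Lemma 4.5.** *For every profile $\sigma$, there is a deterministic finite-memory profile $\sigma'$ with $\Pr^{\sigma'}(\mathit{Safe})\ge\Pr^\sigma(\mathit{Safe})-3\varepsilon$.*

*Proof.* Let $X^i$ be the run of agent $i$ under $\sigma$, let $X^i_t$ be its state at time $t$, and let $\mathbf X_t$ be the joint state. Let $q_t$ be the set of subsequences of $\mathbf X_0\dots\mathbf X_t$ of length at most $k$. These sets increase and stabilise at some $q_\infty$, and $\mathit{Safe}$ means $q_\infty\cap W=\emptyset$. Define

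$$\Lambda(q)=\{\mathbf s\in S^m: u\mathbf s\in q\text{ for all }u\in q\text{ with }|u|<k\}.$$

Then $q_{t+1}=q_t$ if and only if $\mathbf X_{t+1}\in\Lambda(q_t)$. Choose $N$ with $\Pr(q_N\ne q_\infty)\le\varepsilon$.

*A limit of the distant future.* The space of runs is compact. So there are times $N<t_1<t_2<\cdots$ such that, for each $i$, the pair consisting of $X^i$ and its suffix from time $t_n$ converges in law to a pair $(X^i,Y^i)$. We take these limit pairs to be independent across agents.

Almost surely,

$$\mathbf Y_r\in\Lambda(q_\infty)\quad\text{for all }r. \tag{6}$$

Indeed, for fixed $r$ and $l$, the event $\mathbf Y_r\notin\Lambda(q_l)$ depends on finitely many coordinates. For $t_n>l$, its counterpart before the limit implies $q_l\ne q_\infty$. Hence $\Pr(\mathbf Y_r\notin\Lambda(q_\infty))\le2\Pr(q_l\ne q_\infty)$, which tends to zero with $l$.

Moreover, almost surely,

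$$\Pr(Y^i\text{ has }s,a,s'\text{ at step }r\mid X^i)=\mathcal P(s,a,s')\,\Pr(Y^i\text{ has }s,a\text{ at step }r\mid X^i). \tag{7}$$

To check this, integrate over a cylinder set of $X^i$. The resulting identity holds before the limit as soon as $t_n$ exceeds the depth of the cylinder, and it passes to the limit.

*Corridors.* A *corridor* is a sequence $A_0,A_1,\dots$ of nonempty subsets of $S$ in which every state of $A_r$ has an action with all successors in $A_{r+1}$. Let $A^i_r$ be the support of the law of $Y^i_r$ given $X^i$. Almost surely $Y^i_0\in A^i_0$, and $A^i$ is a corridor by (7). The runs $Y^i$ are conditionally independent given $X^1,\dots,X^m$. So (6) gives $\prod_iA^i_r\subseteq\Lambda(q_\infty)$ for all $r$, almost surely. With probability at least $1-\varepsilon$, therefore,

$$A^1_r\times\dots\times A^m_r\subseteq\Lambda(q_N)\quad\text{for all }r. \tag{8}$$

*Finitely many corridors suffice.* Call $Z_i=(X^i_0,\dots,X^i_N,Y^i_0)$ the *type* of agent $i$. There are finitely many types, and the tuple of types determines $q_N$. For every $i$ and every type $z$ of positive probability, independently draw a corridor $A^{i,z}$ from the law of $A^i$ given $Z_i=z$. Then $(Z_i,A^{i,Z_i})_i$ has the same law as $(Z_i,A^i)_i$.

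By averaging, we can fix the corridors $A^{i,z}$ so that $A^{i,z}_0$ contains the last state of $z$, and (8) holds for the corridors $A^{i,Z_i}$ with probability at least $1-\varepsilon$. Call a tuple of types of positive probability *good* if its corridors satisfy (8).

The tuple $(A^{i,z}_r)_{i,z}$ ranges over a finite set, so it takes the same value at two indices $r<r'$. Repeat the segment $[r,r')$ forever. This gives ultimately periodic corridors for which all good tuples remain good.

*The policies.* Agent $i$ follows $\sigma_i$ until time $t_n$. It then computes $z=(X^i_0,\dots,X^i_N,X^i_{t_n})$ and follows the corridor $A^{i,z}$. If $z$ has no corridor, it plays a fixed action. This policy has finite memory.

For large $n$, the computed tuple is good with probability at least $1-2\varepsilon$. With probability at least $1-3\varepsilon$, it is good and also $q_{t_n}=q_N$. In that case the set of subsequences remains $q_N$ forever. Hence

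$$\Pr\nolimits^{\sigma'}(\mathit{Safe})\ge\Pr(q_N\cap W=\emptyset)-3\varepsilon\ge\Pr\nolimits^\sigma(\mathit{Safe})-3\varepsilon.\qquad∎$$

To obtain an algorithm, let $v_n=\max_\sigma\Pr^\sigma(q_n\cap W=\emptyset)$. These numbers are computable upper bounds on $\operatorname{val}(\mathit{Safe})$, and they decrease to some $v$. The sets $\{\sigma:\Pr^\sigma(q_n\cap W=\emptyset)\ge v\}$ are nonempty, closed and nested in the compact space of deterministic profiles. A profile in their intersection shows that $v=\operatorname{val}(\mathit{Safe})$.

Now enumerate pairs $(n,\sigma)$, with $\sigma$ of finite memory, until $\Pr^\sigma(\mathit{Safe})>v_n-\varepsilon$. Lemma 4.5 guarantees termination. This proves Theorem 4.1(1) for $\{\bigcirc,\Box\}$.

**Complexity.** The horizon in Lemma 4.4 is a tower of exponentials whose height depends on the input. The proof of Lemma 4.5 gives no explicit bound. We make no claim of efficiency for either algorithm.

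### 4.5 The remaining fragments

*Proof of Theorem 4.1(2).* Either $\mathsf U\in O$ or $\{\Diamond,\Box\}\subseteq O$. We adapt the reduction of [15]. Take $\mathcal F$ from the gap theorem and use the actions $0,1,\#$.

The MDP $M_2$ stores its last action, and its state $\#$ is absorbing. The MDP $M_1$ does the same and also runs $\mathcal F$ on the letters played before $\#$. In both, the propositions $\mathit{one}$ and $\mathit{end}$ mark the stored actions $1$ and $\#$. The proposition $T$ marks the state $\#$ of $M_2$, and the $\#$-states of $M_1$ in which $\mathcal F$ accepts. Put

$$\beta=(\mathit{one}_1\leftrightarrow\mathit{one}_2)\land(\mathit{end}_1\leftrightarrow\mathit{end}_2).$$

Both $\beta\,\mathsf U\,(T_1\land T_2)$ and $\Box\beta\land\Diamond(T_1\land T_2)$ say that the agents play the same word $w\#$ and that $\mathcal F$ accepts. A policy of agent 2 either fixes $w$ or never plays $\#$. In the first case, the best probability for agent 1 is $\mathcal F(w)$, and in the second it is 0. Both formulae thus have value $\sup_w\mathcal F(w)$. ∎

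## 5 From PHyperLTL to Dec-MDP Planning

Pontiggia et al. deduce undecidability for locally fully observable Dec-MDPs. Their Dec-MDP has an extra agent that runs an automaton on the labels of the other agents, so it is not transition independent. Reaching a set of joint states needs no such agent.

**Corollary 5.1.** *Consider transition-independent, locally fully observable Dec-MDPs with history-dependent policies and a goal $G\subseteq S_1\times\dots\times S_m$.*

1. *Already for $m=2$ and goals of the form $G_1\times G_2$, reaching $G$ almost surely is $\Sigma^1_1$-complete, and reaching it with probability above $1/2$ is $\Sigma^0_1$-complete.*
2. *For every $m$ and $G$, the supremum and the infimum of the probability of reaching $G$ are computable to arbitrary precision.*

*Proof.* The first claim restates Theorem 3.1. For the second, label each state by its own name and apply Theorem 4.1 to $\Diamond G$ and $\Box\neg G$. ∎

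## 6 Conclusion

Almost-sure meeting of two agents is as hard as model checking all of PHyperLTL. Nevertheless, nearly optimal separate policies can be computed for $\mathrm{LTL}^+(\bigcirc,\Diamond)$ and $\mathrm{LTL}^+(\bigcirc,\Box)$. Among the operator fragments considered, these are the maximal ones with this property.

We have not determined the complexity of the approximation problems. Our algorithms also do not cover agents bound to a common policy, because the proofs modify each agent's policy separately.

## A Undecidability of Meeting

This appendix proves Theorem 3.1.

### A.1 Upper bounds

Fix policies, initial states and a deterministic Rabin automaton for an LTL formula $\varphi$. Let $Q'$ be a set of automaton states. The probability that all infinitely visited states lie in $Q'$ is

$$\lim_{n\to\infty}\lim_{n'\to\infty}\Pr(\text{the automaton is in }Q'\text{ throughout }[n,n']).$$

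The inner probabilities are rationals computable from the policies. By inclusion–exclusion, $\Pr(\varphi)$ is an integer combination of these limits. Comparing it with a rational is therefore an arithmetical condition on the policies. State quantifiers range over finite sets and policy quantifiers are existential, so PHyperLTL model checking is in $\Sigma^1_1$.

By Theorem 4.1(1), the values of $\mathit{meet}$ and $\neg\mathit{meet}$ are computable to any precision. This gives the upper bounds in parts 2 and 3.

### A.2 Joint goals as meetings

**Lemma A.1.** *Given two MDPs with initial states and a set $G\subseteq S_1\times S_2$, one can construct a meeting instance whose achievable probabilities are exactly the achievable probabilities of $\Diamond G$.*

*Proof.* Let $S_1=\{u_1,\dots,u_n\}$. Replace every state $s$ of either MDP by a chain $(s,1),\dots,(s,n)$. Every action advances along the chain. At its end, action $a$ leads to $(s',1)$ with probability $\mathcal P(s,a,s')$.

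In the first MDP, label $(s,r)$ by $T$ if $s=u_r$. In the second, label it by $T$ if $(u_r,s)\in G$. The agents meet while traversing a pair of chains exactly when the underlying pair of states lies in $G$. The added steps provide no information, and the actions chosen in them have no effect. Policies therefore translate in both directions. ∎

### A.3 Hardness in parts 1 and 3

Take a recurring tiling instance $(D,\mathit{Hor},\mathit{Ver},\tau_*)$. The action set is $D\times\{\mathit{go},\mathit{stop}\}$.

Each agent has two timers, both running at time 0. If a timer stops at time $n\ge1$, its *age* at time $t$ is $\bot$ for $t<n$ and $\min(t-n,2)$ for $t\ge n$. The local state stores the parity of the current time, both ages, the parity of the stopping time of each stopped timer, and a tile register. The first action played after both timers have stopped writes its tile into the register permanently.

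For agent 2, each running timer stops independently with probability $1/2$ in each step. Agent 1 selects one of two modes by a fair coin in its first step, and stores the mode.

- In *grid mode*, it behaves like agent 2, including in the first step.
- In *column mode*, its first timer stops at time 1. A lock, stored in the state, opens with probability $1/2$ in each step and then stays open. The second timer stops exactly when the agent plays $\mathit{stop}$ with the lock open. The register receives $\tau_*$, whichever tile is played.

A pair of states belongs to $G$ if at least one of the following conditions holds.

- **(G1)** One of agent 1's timers has age 1, and the corresponding timer of agent 2 has age $\bot$ or 2.
- **(G2)** The registers hold tiles $\tau$ and $\tau'$ that pass the following test. Let $(x,y)\in\{0,1\}^2$ be the differences of the stored stopping parities. We require $\tau=\tau'$ for $(0,0)$, $(\tau,\tau')\in\mathit{Hor}$ for $(1,0)$, and $(\tau,\tau')\in\mathit{Ver}$ for $(0,1)$. There is no requirement for $(1,1)$.

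Consider two runs with finite stopping times $(i,j)$ for agent 1 and $(i',j')$ for agent 2. Agent 1's first timer has age 1 only at time $i+1$. At that time, agent 2's first timer has age $\bot$ or 2 exactly when $i'\notin\{i,i+1\}$. The second timers behave in the same way. Hence (G1) never holds if and only if $(i'-i,j'-j)\in\{0,1\}^2$. In that case the parity differences equal the actual differences, and the runs reach $G$ exactly when their tiles pass the test.

*From a tiling to policies.* Let $f$ be a recurring tiling. Each agent writes the tile that $f$ assigns to its stopping times. In column mode, once the lock is open, agent 1 stops its second timer at a later time $j$ with $f(1,j)=\tau_*$. Almost surely all timers stop, and the runs reach $G$ by the previous paragraph.

*From policies to a tiling.* Suppose that a deterministic profile reaches $G$ almost surely. The run of agent 2 is determined by its stopping times, so its policy defines a map $f_2$ from grid points to tiles. Grid mode similarly defines a map $f_1$. Every pair of grid points has positive probability. Therefore, for all $i,j$,

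$$f_1(i,j)=f_2(i,j),\quad (f_1(i,j),f_2(i+1,j))\in\mathit{Hor},\quad (f_1(i,j),f_2(i,j+1))\in\mathit{Ver}.$$

So $f_2$ is a tiling.

For $n\ge1$, consider the unique run in column mode whose lock opens at time $n$. It has positive probability. Suppose its second timer never stops. Then its register stays empty and that timer never has age 1. Against the run of agent 2 with stopping times $(1,1)$, neither (G1) nor (G2) ever holds, a contradiction. So the timer stops at some $j>n$. Pairing this run with the run of agent 2 for $(1,j)$ gives $f_2(1,j)=\tau_*$. Thus $f_2$ is recurring, and Lemma A.1 completes part 1.

For part 3, remove the column mode. If a tiling exists, the value is 1. Otherwise, by König's lemma, some square $\{1,\dots,n\}^2$ cannot be tiled. Every profile then violates one of the three displayed conditions at two points of this square. Each point has probability at least $2^{-2n}$, so the value is at most $1-2^{-4n}$. ∎

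### A.4 Hardness in part 2

Take $M_1$ and $M_2$ from Section 4.5, with gap parameter $1/4$. We add random termination that succeeds with probability equal to the threshold, in the spirit of the discounted reductions of [13].

After every action, $M_1$ now moves as before with probability $1/3$. With probability $2/3$, it enters a *test state* and then a sink. The test state is chosen as follows.

- If $\#$ was not played in an earlier step, it is $\mathit{compare}(a)$ or $\mathit{no}$ with equal probability, where $a$ is the current action.
- If $\#$ was played earlier, it is $\mathit{yes}$ or $\mathit{no}$, according to whether $\mathcal F$ accepted.

Let $G$ contain the pairs in which agent 1 is in $\mathit{yes}$, and those in which it is in $\mathit{compare}(a)$ while agent 2 stores $a$. Let $G'$ contain all other pairs in which agent 1 is in a test state. Almost surely exactly one test occurs, so $\Pr^\sigma(\Diamond G)=\Pr^\sigma(\Box\neg G')$ for every profile.

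Fix a policy of agent 2. Its stored actions form a word $w\#^\omega$ or an infinite binary word. Agent 1 now faces a time-dependent decision problem with discount factor $1/3$. As long as it has not played $\#$, copying agent 2's next letter gives success probability at least $\frac23\cdot\frac12=\frac13$. Any other action gives at most $\frac13$. Copying thus attains the maximum in the Bellman equation at each such step, and actions after $\#$ have no effect. So copying is optimal.

For an infinite binary word, copying succeeds with probability $1/2$. For $w\#^\omega$, it succeeds with probability

$$\frac12+3^{-|w|-1}\Bigl(\mathcal F(w)-\frac12\Bigr).$$

Hence some profile exceeds $1/2$ if and only if $\mathcal F(w)>1/2$ for some $w$, that is, if and only if the Turing machine halts. Applying Lemma A.1 to $G$ proves hardness for $\mathit{meet}$. Applying it to $G'$ proves hardness for $\neg\mathit{meet}$. ∎
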